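# The Sharp Density-Level Order of Euler Sampling under Marginal-Preserving Gauges

Claude

*Autonomous unpublished manuscript*

## Abstract

Many velocity fields transport the same density path, and a numerical solver distinguishes between them. Obzherin and Khrulkov identified the leading Wasserstein defect of an Euler step and cancelled it for special paths. We determine how much can be cancelled in general. Every smooth positive density path on the $d$-dimensional torus, $d\ge2$, is transported by a smooth field, independent of the time grid, for which explicit Euler has local $W_2$ error $O(h^d)$ and global error $O(h^{d-1})$. An explicit path shows that neither exponent can be raised. In particular, their gauge objective attains the value zero for every such path when $d\ge3$. The proof prescribes the iterated divergences of the first $d-1$ velocity moments by a convex integration scheme that converges in $C^\infty$.

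## 1. Introduction

A flow-based generator draws samples by integrating a velocity field $w_t$ that carries a prescribed density path $p_t$:
$$\partial_tp_t+\operatorname{div}(p_tw_t)=0.\tag{1}$$
We call any smooth solution $w$ a *representative* of the path. Two representatives differ by a *gauge* $u$ with $\operatorname{div}(pu)=0$. Their exact flows have the same marginals, but their discretizations need not.

The central theorem of Obzherin and Khrulkov [1] gives, for Euler's method,
$$W_2\big((\mathrm{Id}+hw_t)_\#p_t,\ p_{t+h}\big)=\tfrac{h^2}{2}\|P_{\nabla,p_t}a_w\|_{L^2(p_t)}+o(h^2).\tag{2}$$
Here $a_w=\partial_tw+Dw\,w$, and $P_{\nabla,p_t}$ is the projection onto gradients. They propose minimizing this coefficient over the gauge, and they cancel it for certain Gaussian and radial paths. Their sequel [2] gives sufficient conditions for higher order on the torus, but no general theorem that the conditions can be met.

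Our central result is that every smooth positive path on $\mathbb T^d$ has a representative for which (2) improves to
$$W_2\big((\mathrm{Id}+hw_t)_\#p_t,\ p_{t+h}\big)=\frac{h^d}{d!}\big\|(-1)^d\operatorname{div}^d(pw^{\otimes d})-\partial_t^dp\big\|_{\dot H^{-1}(p_t)}+O(h^{d+1}).\tag{3}$$

**Contributions.**

1. **Existence for every path.** One smooth representative makes Euler's method of order $d-1$ in $W_2$ on all grids. No symmetry, smallness or parity assumption is needed.
2. **A matching obstruction.** In each dimension $d\ge2$ there is a path for which no $C^1$ field has local error $o(h^d)$.
3. **The gauge problem on the torus.** For $d\ge3$, the representative-selection problem of [1] has minimum zero and a smooth minimizer.

> **Scope.** The result concerns the attainable order. The fields we construct oscillate rapidly, and we give no useful bound on the error constant. We do not claim a practical low-NFE sampler.

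## 2. Related Work and Positioning

**Gauge freedom and solver order.** The closest works are [1] and [2], from which we take the problem. Their order improvements concern structured paths, such as second order for an expanding Gaussian in even dimension. The paper [2] also studies exact matching for affine families, using fields that depend on the step size. Our field is fixed before the grid is chosen. Other recent work cancels discretization error for Gaussian targets by changing the schedule or the path [3, 4].

**Velocity moments.** The balance between acceleration and the second velocity moment underlies the study of straight flows in [5, 6] and the Euler error analysis in [7]. We use moments of every order below $d$, and we do not require straight trajectories.

**Prescribed Jacobians.** Matching two densities at one fixed step size is a prescribed Jacobian problem [8]. Matching a Taylor expansion in $h$ instead constrains several coefficients of the characteristic polynomial of $Dw$ at once. For $d=2$ and constant density, the first two constraints form a Monge–Ampère equation, for which convex integration gives very weak solutions [9]. Müller and Šverák [10] treat Lipschitz maps under a constraint on a minor. We need smooth solutions of $d-1$ constraints.

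**Borrowed techniques.** Decomposition into squares and smoothing within an iteration are due to Nash [11, 12]. The finite Picard iteration on amplitudes follows Källén [13]. Loops with prescribed averages and iterated one-dimensional oscillations come from Gromov [14]. Errors written as stresses, and phases attached to a coloured partition of state space, follow De Lellis and Székelyhidi [15]. We prove the versions that we use.

## 3. Higher-Order Density Defects

**Analytic setting.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with integrals over tori normalized. A *path* is a function $p\in C^\infty([0,1]\times\mathbb T^d)$ with $p>0$ and $\int p_t=1$. For mean-zero $g$, put $\|g\|_{\dot H^{-1}(p_t)}=\|\nabla\psi\|_{L^2(p_t)}$, where $-\operatorname{div}(p_t\nabla\psi)=g$. On a grid $0=t_0<\dots<t_N=1$ with steps $h_n$, the Euler laws are
$$\rho_0=p_0,\qquad \rho_{n+1}=(\mathrm{Id}+h_nw_{t_n})_\#\rho_n.$$

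**Definition 1 (Density defects).** For $j\ge1$, let
$$\mathcal R_j[w]=(-1)^j\operatorname{div}^j(p\,w^{\otimes j})-\partial_t^jp.$$

The equation $\mathcal R_1=0$ is (1). When it holds, $\mathcal R_2=\operatorname{div}(pa_w)$. The case $j=2$ below is therefore (2), with a stronger remainder.

**Proposition 1 (The first nonzero defect determines the order).** Let $w$ be smooth, let $j\ge2$, and suppose $\mathcal R_1=\dots=\mathcal R_{j-1}=0$. Then, uniformly in $t$,
$$W_2\big((\mathrm{Id}+hw_t)_\#p_t,p_{t+h}\big)=\frac{h^j}{j!}\|\mathcal R_j(t)\|_{\dot H^{-1}(p_t)}+O(h^{j+1}).$$
On every grid, $\max_nW_2(\rho_n,p_{t_n})\le C\sum_nh_n^j$. If $\mathcal R_j\not\equiv0$, then on uniform grids this maximum is at least $cN^{1-j}$ for some $c>0$ and all large $N$.

*Proof.* For small $h$, the density $q=(\mathrm{Id}+hw_t)_\#p_t$ is smooth in $(h,t,x)$. Expanding $\int\varphi(x+hw_t)p_t$ identifies its Taylor coefficients. Thus $q-p_{t+h}=h^jg+O(h^{j+1})$ uniformly, with $g=\mathcal R_j/j!$.

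Put $\varrho=\|g\|_{\dot H^{-1}(p_t)}$ and $W=W_2(q,p_{t+h})$. Along the linear interpolation of $q$ and $p_{t+h}$, the density is $p_t(1+O(h))$. Since $W^2$ is at most the kinetic action of any interpolation [16], we get $W\le h^j\varrho+O(h^{j+1})$.

For the reverse inequality we may assume $\varrho\ge h$. Taylor expansion of the potential $\psi$ of $g$ along an optimal coupling gives
$$h^j\varrho^2-Ch^{j+1}\varrho\le\int\psi\,(q-p_{t+h})\le(1+Ch)\varrho W+CW^2.$$
Divide by $\varrho$ and use $W^2/\varrho\le Ch^{2j-1}\le Ch^{j+1}$.

The global upper bound follows because each Euler map is $(1+Ch_n)$-Lipschitz. For the lower bound, let $\Phi_{s\to T}$ be the exact flow and $n=\lfloor TN\rfloor$. Telescoping the local errors gives
$$N^{j-1}\int\varphi\,(\rho_n-p_{t_n})\longrightarrow\frac1{j!}\int_0^T\!\!\int(\varphi\circ\Phi_{s\to T})\,\mathcal R_j(s)\,dx\,ds.$$
If this vanished for all $T$ and all smooth $\varphi$, taking $\varphi=\varphi_0\circ\Phi_{T\to0}$ and differentiating in $T$ would give $\mathcal R_j\equiv0$. ∎

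## 4. The Sharp Order

**Theorem 1 (Sharp density-level order of Euler's method).** Let $d\ge2$.

(a) Every path on $\mathbb T^d$ has a representative $w\in C^\infty([0,1]\times\mathbb T^d;\mathbb R^d)$ with $\mathcal R_1[w]=\dots=\mathcal R_{d-1}[w]=0$. It satisfies (3), and on every grid
$$\max_nW_2(\rho_n,p_{t_n})\le C\,(\max_nh_n)^{d-1}.$$

(b) There is a path such that every $C^1$ field $w_0$ satisfies
$$\liminf_{h\downarrow0}h^{-d}\,W_2\big((\mathrm{Id}+hw_0)_\#p_0,p_h\big)>0.$$
For each representative of this path, $\max_nW_2(\rho_n,p_{t_n})\ge cN^{1-d}$ on all sufficiently fine uniform grids, with $c>0$.

Part (a) is proved in Section 5 and the appendices.

*Proof of (b).* Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi<1/2$. On $[0,2\pi]$ put
$$g(s)=\psi(s)-2\psi\big(2^d(s-\pi)\big),\qquad f=|g|^{d-1}g.$$
The two bumps have disjoint supports. Hence $f$ is smooth, $|f|<1$ and $\int f=0$, whereas $\int g>0$. Let $p_t(x)=1+t^df(x_1)$.

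Suppose that the lower limit is zero for a field $v$, and write $\det(I+hDv)=1+\sum_jh^j\sigma_j$. For smooth $\varphi$, the change of variables $x\mapsto x+hv$ gives
$$\sum_{j=1}^dh^j\int\varphi(x+hv)\,\sigma_j=-h^d\int\varphi f+o(h^d)$$
along a sequence $h\to0$. Successively, $\sigma_1=\dots=\sigma_{d-1}=0$ and $\sigma_d=-f$. Every eigenvalue $z$ of $Dv$ therefore satisfies $(-z)^d=f(x_1)$.

Let $M(s)$ be the maximum of the component $v_1$ on $\{x_1=s\}$. At a maximizer, $\nabla v_1$ is parallel to $e_1$, so $\partial_1v_1$ is a real eigenvalue of $Dv$. For even $d$, this is impossible where $f<0$. For odd $d$, it gives $\partial_1v_1=-g(s)$ at every maximizer. The periodic Lipschitz function $M$ then has $M'=-g$ almost everywhere, which contradicts $\int g>0$.

By Proposition 1, every representative has $\mathcal R_j\not\equiv0$ for some $j\le d$, and the global bound follows. ∎

## 5. Moment Realization

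For $d=2$, Theorem 1(a) holds with $w=-p^{-1}\nabla\Delta^{-1}\partial_tp$. In the construction, $d\ge3$ and $k=d-1$.

Let $\mathcal P$ be the algebra of real polynomials in $\eta\in\mathbb R^d$, modulo terms of degree greater than $k$. Let $\mathcal P_0$ and $\mathcal P_1$ consist of the elements with constant term $0$ and $1$. Exponentials and logarithms are truncated series, and $\Gamma(\eta)=e^{|\eta|^2/2}$. We use the same notation in fewer variables.

Fields live on $X_R=(\mathbb R/2\pi R\mathbb Z)^{1+d}$, with $R\in\mathbb N$ and coordinates $(t,x)$. From here on, $\nabla$ and the $C^n$ norms $\|\cdot\|_n$ involve all coordinates, while $D$ and $\nabla_x$ involve only $x$. Brackets $\langle\cdot\rangle$ denote averages over auxiliary angles.

For a $\mathcal P$-valued field $M=\sum_\alpha M_\alpha\eta^\alpha$, put $\operatorname{div}^jM=\sum_{|\alpha|=j}\partial_x^\alpha M_\alpha$. Write
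$$M\sim M'\quad\text{if}\quad\operatorname{div}^j(M-M')=0\ \text{ for }0\le j\le k.$$
This relation is preserved by uniform limits, by multiplication with a constant polynomial, and by separate dilations of $(t,x)$ and of $\eta$.

**Theorem 2 (Moment realization).** For every smooth $H:X_1\to\mathcal P$ with positive constant term $p$, there is a smooth $w$ with $p\,e^{w\cdot\eta}\sim H$.

*Proof of Theorem 1(a).* Extend $\log p$ smoothly to $t\in\mathbb T$ and normalize each $p_t$. Apply Theorem 2 to
$$H=p+\sum_{j=1}^k\frac1{j!}(\eta\cdot\nabla_x)^j\Delta^{-j}(-\partial_t)^jp.$$
The conclusion reads $\operatorname{div}^j(pw^{\otimes j})=(-\partial_t)^jp$ for $j\le k$. Now use Proposition 1. ∎

To prove Theorem 2, we work with fields $pe^{w\cdot\eta}M$. The factor $M$ records the moments of a velocity fluctuation that has not yet been realized. The next definition describes when it can be absorbed into $w$.

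**Definition 2 (Absorbing sets).** A compact set $\mathcal A$ of $d\times d$ matrices is *$l$-absorbing* if, for each compact $\mathcal O\subset GL_d$, there are integers $n,q\ge1$, a number $\varepsilon>0$, and a smooth map $O\mapsto m_O$ from $GL_d$ to $\mathcal P_1$, called the *reserve*, with two properties.

(i) The restriction of $m_O$ to $\operatorname{span}(e_1,\dots,e_{l-1})$ does not depend on $O$.

(ii) Let $q$ divide $R$. Let $p>0$, $w$, $O$ and $M$ be smooth fields on $X_R$, with $O\in\mathcal O$ and $M\in\mathcal P_1$. If
$$\sup\operatorname{dist}(O^{-1}Dw\,O,\mathcal A)+\|\nabla^2w\|_n+\|\nabla O\|_n+\|\nabla\log p\|_n+\|M-m_O(O^\top\eta)\|_n\le\varepsilon,\tag{4}$$
then $pe^{w\cdot\eta}M\sim pe^{\tilde w\cdot\eta}$ for some smooth $\tilde w$.

A vector $b$ is *cyclic* for $A$ if $b,Ab,\dots,A^{d-1}b$ is a basis. A matrix is cyclic if it has such a vector.

**Proposition 2 (Cyclic gradients).** Every compact set of cyclic matrices is $d$-absorbing, with a reserve that does not depend on $O$.

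Define $B_l$ by $B_le_i=e_{i+1}$ for $i<l$ and $B_le_i=0$ for $i\ge l$.

**Proposition 3 (Nilpotent chains).** For $2\le l\le d-1$, the set $\{B_l\}$ is $l$-absorbing.

The construction has three stages. A first oscillation matches $H$ on average and has gradient conjugate to $B_2$ (Appendix D). Finer oscillations lengthen the chain and finally make the gradient cyclic (Appendix C). At a cyclic gradient, an iteration removes all remaining error (Appendix B).

## 6. Consequences for Gauge Optimization

The objective proposed in [1] is $\mathcal B(w)=\frac12\int_0^1\|P_{\nabla,p_t}a_w\|_{L^2(p_t)}^2\,dt$.

**Corollary 1 (Value of the gauge problem).** For every path on $\mathbb T^d$ with $d\ge3$, some smooth representative has $\mathcal B(w)=0$. On $\mathbb T^2$ there is a path for which none does.

*Proof.* The integrand equals $\|\mathcal R_2\|^2_{\dot H^{-1}(p_t)}$. Apply Theorem 1 and Proposition 1. ∎

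The parity obstruction of [1], which concerns linear fields on Gaussian paths, thus has no counterpart for general fields on the torus.

The domain matters. On $\mathbb R^d$, testing $\mathcal R_2=0$ against $|x|^2$ forces the second moment to be convex in time, given enough decay. This is the covariance obstruction of [1], and it rules out Theorem 1(a) for arbitrary Euclidean paths.

## 7. Conclusion

On $\mathbb T^d$, the best density-level order that a choice of representative can guarantee for Euler's method is exactly $d-1$. It remains open which paths on $\mathbb R^d$ admit the same order, and how small the error can be when the derivatives of the gauge are bounded in advance.

## References

1. E. Obzherin, V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026.
2. E. Obzherin, V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.
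3. S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.
4. R. Levy, M. Elad. Correcting CondOT: exact finite-step sampling in Gaussian flow matching. arXiv:2609.39488, 2026.
5. P. Tsimpos, Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.
6. P. Tsimpos, D. Sharp, Y. Marzouk. One-step generative flows from unpaired data: existence and obstructions. arXiv:2604.15439, 2026.
7. Z. Liu, J. Olszewski, J. Xu. Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343, 2026.
8. B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990.
9. M. Lewicka, M. R. Pakzad. Convex integration for the Monge–Ampère equation in two dimensions. *Anal. PDE* 10, 2017.
10. S. Müller, V. Šverák. Convex integration with constraints and applications to phase transitions and partial differential equations. *J. Eur. Math. Soc.* 1, 1999.
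11. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
12. J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.
13. A. Källén. Isometric embedding of a smooth compact manifold with a metric of low regularity. *Ark. Mat.* 16, 1978.
14. M. Gromov. *Partial Differential Relations.* Springer, 1986.
15. C. De Lellis, L. Székelyhidi Jr. Dissipative continuous Euler flows. *Invent. Math.* 193, 2013.
16. J.-D. Benamou, Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84, 2000.

## Appendix A. Null Fields and Loops

For an array $S=(S_{bc})_{b<c}$ with entries in $\mathcal P$, write
$$[\eta\wedge\omega]S=\sum_{b<c}(\eta_b\omega_c-\eta_c\omega_b)S_{bc}.$$
Partial derivatives commute, so $[\eta\wedge\nabla_x]S\sim0$. Applied to $pe^{w\cdot\eta}S$, this gives
$$pe^{w\cdot\eta}\,\big[\eta\wedge(\nabla_x+\nabla_x\log p+Dw^\top\eta)\big]S\sim0.\tag{5}$$

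For a real matrix $A$ and $\nu\in\mathbb R^d\setminus\{0\}$, put
$$\mathsf N_{A,\nu}=[\eta\wedge(\mathrm i\nu+A^\top\eta)],\qquad\gamma_{A,\nu}(s)=\mathrm is(I-sA^\top)^{-1}\nu.$$
Series in $s$ are taken modulo $s^{k+1}$.

**Lemma 1 (Division).** With complex coefficients, the following hold.

(a) If $Q\in\mathcal P$ and $Q(\gamma_{A,\nu}(s))=0$, then $Q=\mathsf N_{A,\nu}S$. Here $S$ is obtained from $Q$ by a linear map depending smoothly on $(A,\nu)$.

(b) If $\nu$ is cyclic for $A^\top$, then $(V,S)\mapsto V\cdot\eta-\mathsf N_{A,\nu}S$, with $V\in\mathbb C^d$, maps onto $\mathcal P_0$.

*Proof.* Let $\omega=\mathrm i\nu+A^\top\eta$. The element $\nu\cdot\omega$ is invertible, so we may put $\sigma=(\nu\cdot\eta)/(\nu\cdot\omega)\in\mathcal P_0$. Then
$$\eta-\gamma_{A,\nu}(\sigma)=(I-\sigma A^\top)^{-1}\,\frac{(\nu\cdot\omega)\eta-(\nu\cdot\eta)\omega}{\nu\cdot\omega}.$$
Each component is a combination of the minors $\eta_b\omega_c-\eta_c\omega_b$. Telescoping each monomial of $Q$ gives $Q(\eta)-Q(\gamma_{A,\nu}(\sigma))=\mathsf N_{A,\nu}S$, with the stated dependence. This proves (a).

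For (b), note that $V\cdot\gamma_{A,\nu}(s)=\mathrm i\sum_{j=1}^ks^j\,\nu\cdot A^{j-1}V$. Given $Q\in\mathcal P_0$, choose $V$ so that this equals $Q(\gamma_{A,\nu}(s))$, and apply (a) to $V\cdot\eta-Q$. ∎

In $n$ variables, let $\mathcal C_n$ be the interior in $\mathcal P_1$ of the convex hull of $\{e^{v\cdot\eta}:v\in\mathbb R^n\}$. This set is invariant under dilations of $\eta$. It contains $1-s+s\Gamma$ for $0<s\le1$. Otherwise a separating functional would give a nonzero nonnegative polynomial with zero Gaussian integral.

**Lemma 2 (Loops with prescribed moments).**

(a) For $y$ near a given compact subset of $\mathcal C_n$, there is a smooth $f(y,\theta)\in\mathbb R^n$, $\theta\in\mathbb T$, with $\langle e^{f\cdot\eta}\rangle=y$. If $n\ge2$, we can arrange that $\partial_\theta f$ is the first column of a smooth $E(y,\theta)\in GL_n$.

(b) For $y$ near $\Gamma$, the identity $\langle e^{f\cdot\eta}\rangle=y$ also holds for a smooth family of trigonometric polynomials of bounded degree.

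*Proof.* Choose finitely many $v_i$ such that the compact set lies in the interior of the convex hull of the $e^{v_i\cdot\eta}$. Pass a smooth closed curve $c$ through them, immersed if $n\ge2$. The same inclusion holds for the points $y_i=\langle e^{c\cdot\eta}\varrho_i\rangle$, where the $\varrho_i$ are positive smooth probability densities concentrated near the corresponding parameters.

A partition of unity gives smooth barycentric weights for $y$ in terms of the $y_i$. Let $\varrho_y$ be the corresponding mixture of the $\varrho_i$. Define $f(y,\cdot)$ as $c$ composed with the inverse of $\theta\mapsto\int_0^\theta\varrho_y$. The normal bundle of $c$ is orientable, hence trivial, which gives $E$.

For (b), truncate the Fourier series of $f$. The resulting moment map is $C^1$-close to the identity near $\Gamma$. Compose with its local inverse. ∎

## Appendix B. Absorption at Cyclic Gradients

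This appendix proves Proposition 2. Given $\mathcal A$ and $\mathcal O$, put
$$\mathcal K_0=\{OAO^{-1}:O\in\mathcal O,\ A\in\mathcal A\},\qquad\mathcal Y_0=\{\Gamma\}\cup\{\Gamma(O^\top\eta):O\in\mathcal O\}.$$
Let $\mathcal K$ be a compact neighbourhood of $\mathcal K_0$ consisting of cyclic matrices.

### B.1 Leading waves

**Lemma 3.** There are a compact neighbourhood $\mathcal Y$ of $\mathcal Y_0$, finitely many vectors $\xi_i\in\mathbb Z^d$, compact sets $Z_i$ of matrices, and a function
$$U^0(A,y,\theta)=c(y)+\sum_ib_i(A,y)f_i(A,y,\theta_i),$$
smooth for $(A,y)$ near $\mathcal K\times\mathcal Y$, such that:

- the $f_i$ are mean-zero scalar trigonometric polynomials of bounded degree;
- $\xi_i$ is cyclic for $A^\top$ when $A\in Z_i$, and $b_i=0$ when $A\notin Z_i$;
- $\xi_i\cdot A^jb_i=0$ for $0\le j<k$;
- $\langle e^{U^0\cdot\eta}\rangle=y$.

*Proof.* Fix a cyclic $A$ and a positive definite quadratic form $\Sigma(\eta)$. Cyclic vectors $b$ are dense. Given one, choose $\xi\ne0$ orthogonal to $b,\dots,A^{d-2}b$. The matrix $(\xi\cdot A^{i+j}b)_{0\le i,j<d}$ is anti-triangular and invertible, so $\xi$ is cyclic for $A^\top$.

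Consequently $b$ spans the line $\{b':\xi\cdot A^jb'=0,\ 0\le j<k\}$. This line depends smoothly on $(A,\xi)$, so the lines belonging to integer cyclic $\xi$ are dense. Choose finitely many nonzero $b_i$ on such lines so that:

- $\sum_i(b_i\cdot\eta)^2=\Sigma$;
- the powers $(b_i\cdot\eta)^j$ span the forms of degree $j$, for each $j\le k$.

Because the squares span, these vectors extend smoothly to nearby $(A,\Sigma)$ with the same properties and the same $\xi_i$. Multiply such local families by compactly supported cutoffs whose squares sum to one, and take their union.

Now let $c\cdot\eta$ and $\Sigma/2$ be the linear and quadratic parts of $\log y$. Write its part of degree $j\ge3$ as $\sum_i\kappa_{ij}(b_i\cdot\eta)^j$, using least-norm coefficients. These are smooth and vanish for $y\in\mathcal Y_0$. Near $\mathcal Y_0$, Lemma 2(b) provides $f_i$ with $\log\langle e^{sf_i}\rangle=s^2/2+\sum_{j\ge3}\kappa_{ij}s^j$. The angles are independent, so the logarithms add up to $\log y$. ∎

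### B.2 Correctors of arbitrary order

Implicit constants below may depend on $n$, on $N$, on the constants in the hypotheses, and on bounds for finitely many derivatives of $\nabla\log p$. They do not depend on $\mu$, $a$ or $R$. The same holds for the threshold on $\mu$.

**Lemma 4.** Fix $N$. Let $\mu$ be a large integer and $0<a\le\mu^{-4}$. Suppose that $A=Dw$ takes values in $\mathcal K$, that $m$ takes values in $\mathcal Y$, and that $\|A\|_n+\|m\|_n\lesssim\mu^{2n}$ for all $n$. Then there are smooth fields $u\in\mathbb R^d$ and $r\in\mathcal P_0$ with
$$pe^{w\cdot\eta}m(a\eta)\sim pe^{w\cdot\eta}(e^{u\cdot\eta}+r),\qquad\|u\|_n\lesssim a\mu^{3n},\qquad\|r\|_n\lesssim\mu^{3n-N}.$$

*Proof.* A *profile* is a trigonometric polynomial in $\theta$ whose coefficients depend on $(t,x)$. We call it $O(\mu^{-j})$ if its coefficients have $C^n$ norm $\lesssim\mu^{2n-j}$ for all $n$. We call it *adapted* if the coefficient of $e^{\mathrm i\ell\cdot\theta}$ vanishes on $\{A\notin Z_i\}$ whenever $\ell_i\ne0$. Products and derivatives of adapted profiles are adapted. Write $F^\sharp=F-\langle F\rangle$.

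Let $\Omega$ have rows $T^i\xi_i$, with a large integer $T$ chosen below. Put $\lambda=\mu^3$, $\kappa=a\lambda\le\mu^{-1}$ and $\zeta=\eta/\lambda$. We evaluate profiles at $\theta=\lambda\Omega x$. Then (5) becomes $pe^{w\cdot\eta}(\mathsf N+\mathsf N')S\sim0$, where
$$\mathsf N=[\zeta\wedge(\Omega^\top\nabla_\theta+A^\top\zeta)],\qquad\mathsf N'=\lambda^{-1}[\zeta\wedge(\nabla_x+\nabla_x\log p)].$$
We seek profiles $U$ and $S$, with $\langle S\rangle=0$, that solve the following equations up to $O(\mu^{-N})$:
$$(U\cdot\zeta)^\sharp-\mathsf NS=\mathsf E(U,S):=\mathsf N'S-\kappa^{-1}\big(e^{\kappa U\cdot\zeta}-1-\kappa U\cdot\zeta\big)^\sharp,\qquad\langle e^{U\cdot\eta}\rangle=m.\tag{6}$$
In the first equation, sizes refer to coefficients in $\zeta$.

By Lemmas 1(a) and 3, $(U^0\cdot\zeta)^\sharp=\mathsf NS^0$ for a smooth, mean-zero, adapted $S^0(A,y,\theta)$.

The iteration below uses only frequencies $\ell$ in a finite set that depends on $N$ but not on $T$. If $i$ is the largest index with $\ell_i\ne0$, then $\Omega^\top\ell/(T^i\ell_i)\to\xi_i$ as $T\to\infty$. Fix $T$ so large that $\Omega^\top\ell$ is cyclic for $A^\top$ whenever $A$ is near $Z_i$.

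On each mode, take the least-norm right inverse of the map in Lemma 1(b). It is smooth in $A$ near $Z_i$. This defines a right inverse $\mathsf G$ of $(V,S)\mapsto V\cdot\zeta-\mathsf NS$ on mean-zero adapted profiles with values in $\mathcal P_0$ and frequencies in the finite set. It preserves adaptedness and orders in $\mu$. Taking real parts keeps all profiles real.

Start from $y_0=m$ and $(V_0,S_0')=0$, and set
$$U_j=U^0(A,y_j)+V_j,\qquad S_j=S^0(A,y_j)+S_j',$$
$$(V_{j+1},S_{j+1}')=\mathsf G\mathsf E(U_j,S_j),\qquad y_{j+1}=m-\big\langle e^{U^0(A,y_j)\cdot\eta}(e^{V_{j+1}\cdot\eta}-1)\big\rangle.$$
The map $\mathsf E$ gains a factor $\mu^{-1}$, both on $O(1)$ profiles and on their differences. Hence $V_j$, $S_j'$ and $y_j-m$ are $O(\mu^{-1})$, and $y_j$ stays in the domain of $U^0$.

In the last formula, the dependence on $y_j$ carries the factor $e^{V_{j+1}\cdot\eta}-1=O(\mu^{-1})$. By induction, the increments of $(V_j,S_j',y_j)$ from $j$ to $j+1$ are $O(\mu^{-j-1})$. Thus $(U_N,S_N)$ solves (6) up to $O(\mu^{-N})$.

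Put $u=aU_N$. Since $u\cdot\eta=\kappa U_N\cdot\zeta$, we obtain
$$e^{u\cdot\eta}=m(a\eta)+\kappa(\mathsf N+\mathsf N')S_N+O(\mu^{-N}).$$
After evaluation at $\theta=\lambda\Omega x$, each derivative costs at most $C\mu^3$. ∎

### B.3 Iteration

Fix $\delta>0$ such that the $2\delta$-neighbourhoods of $\mathcal K_0$ and $\mathcal Y_0$ lie in $\mathcal K$ and $\mathcal Y$. For an integer $L\ge5$, put $N=N_L=6k(L+1)+2$. For smooth $w,m$ and an integer $\mu$, put
$$\Xi_n=\mu^{-n}\big(\|\nabla^2w\|_n+\|m\|_n\big).$$
We call $(w,m,\mu)$ a *state of level $L$* if $\Xi_N\le1$, and $Dw$ and $m$ lie within $\delta$ of $\mathcal K_0$ and $\mathcal Y_0$. The state represents the field $pe^{w\cdot\eta}m(a\eta)$, where $a=\mu^{-L}$.

**One step.** Choose $L_+\in\{L,L+1\}$, and put $\mu_+=\mu^6$ and $a_+=\mu_+^{-L_+}$. Mollify $w$ and $m$ at length $\mu^{-2}$, using a Schwartz kernel whose Fourier transform equals one near the origin. The mollified fields satisfy
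$$\|w-\bar w\|_n+\|m-\bar m\|_n\lesssim\mu^{2n-N}\quad(n\le N),\qquad\|D\bar w\|_n+\|\bar m\|_n\lesssim\mu^{2n}\quad(n\ge0).$$
Apply Lemma 4 to $\bar w$ and $\bar m(\eta)/\Gamma(a_+\eta/a)$. Define $w_+=\bar w+u$ and
$$m_+(a_+\eta)=\Gamma(a_+\eta)+e^{-u\cdot\eta}\Big[r\,\Gamma(a_+\eta)+e^{(w-\bar w)\cdot\eta}m(a\eta)-\bar m(a\eta)\Big].$$
Multiplying the conclusion of Lemma 4 by the constant polynomial $\Gamma(a_+\eta)$ shows that
$$pe^{w_+\cdot\eta}m_+(a_+\eta)\sim pe^{w\cdot\eta}m(a\eta).$$
The bracket has sup norm $\lesssim\mu^{-N}$, and $a_+^{-k}\le\mu^{N-2}$. For large $\mu$, therefore,
$$\|m_+-\Gamma\|_0\le\mu^{-1},\qquad\|w_+-w\|_n\le\mu^{-1}\quad\text{if }3n+2\le L.\tag{7}$$

For $n\ge N$, use $\|w-\bar w\|_n\lesssim\|\nabla^2w\|_n$ and the product estimate $\|fg\|_n\lesssim\|f\|_n\|g\|_0+\|f\|_0\|g\|_n$. They give $\|\nabla^2w_+\|_n+\|m_+\|_n\lesssim\mu^{N+3n}(1+\mu^n\Xi_n)$. Dividing by $\mu_+^n=\mu^{6n}$ yields
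$$\Xi_n^+\le C_{n,L}\,\mu^{-n}(1+\Xi_n)\qquad(n\ge N).\tag{8}$$
Let $\mu_*(L)$ be a threshold above which the step is defined, (7) holds, and $\Xi_N^+\le1$.

**Initialization.** The threshold $\mu_*(5)$ involves only finitely many derivatives of $\nabla\log p$. Under (4) these are bounded by one, once $n$ is large and $\varepsilon\le1$. Fix an integer $\mu\ge\max(\mu_*(5),4/\delta,2)$, put $a=\mu^{-5}$, and take the reserve $m_O=\Gamma(a\eta)$.

For $n\ge N_5$ and small $\varepsilon$, (4) makes $(w,M(\eta/a),\mu)$ a state of level $5$, with $Dw$ within $\delta/2$ of $\mathcal K_0$. By (7), all later steps together move $Dw$ by at most $\delta/2$.

**Convergence.** We can iterate indefinitely at a fixed level $L$. Along these steps $\mu\to\infty$, and (8) forces $\Xi_n\to0$ for $n=N_{L+1}$. After finitely many steps, the choice $L_+=L+1$ therefore gives a state of level $L+1$ with $\mu_+\ge\mu_*(L+1)$.

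Repeating this sends $L\to\infty$. By (7), the fields $w$ converge in every $C^n$ to a smooth $\tilde w$, while $m(a\eta)\to1$ uniformly. Passing to the limit in $\sim$ proves Proposition 2. ∎

## Appendix C. From Nilpotent Chains to Cyclic Gradients

This appendix proves Proposition 3. The oscillations must follow the frame $O(t,x)$ and remain periodic. We therefore use several copies of each phase and switch between them as the frame moves.

### C.1 Transfer through a cell

Let $J=2^{d^2}$ and $\mathbb S_+=\{\chi\in[0,1]^J:|\chi|=1\}$. Let $\theta=(\theta_1,\dots,\theta_J)$, where each $\theta_c$ consists of one or two angles. A *cell* consists of:

- smooth maps $U(\chi,\theta)\in\mathbb R^d$ and $G(\chi,\theta)\in GL_d$, for $\chi\in\mathbb S_+$, that do not depend on $\theta_c$ when $\chi_c=0$;
- a real matrix $\Omega$, with row blocks $\Omega_c$, such that $\Omega^\top\ell\ne0$ for every nonzero integer vector $\ell$.

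**Lemma 5 (Transfer).** Suppose that $G^{-1}(B+\partial_\theta U\,\Omega)G$ takes values in an absorbing set $\mathcal A'$. For each compact $\mathcal O$, let $m'$ be a reserve of $\mathcal A'$ for the frames $\mathcal O\cdot\operatorname{range}G$, and put
$$F(O,\chi,\theta;\eta)=e^{U\cdot\eta}\,m'_{OG}(G^\top\eta/\lambda).$$
Assume that, for every $\lambda\ge1$:

(C1) each Fourier coefficient $\hat F_\ell$ with $\ell\ne0$ vanishes on $\gamma_{B,\Omega^\top\ell}$;

(C2) the restriction of $\langle F\rangle$ to $\operatorname{span}(e_1,\dots,e_{l-1})$ does not depend on $(O,\chi)$.

Then $\{B\}$ is $l$-absorbing.

*Proof.* Let $n',q',\varepsilon'$ be the constants belonging to $m'$, and put $n=n'+2$. We will choose $\lambda$, a Fourier cutoff $K$, an accuracy $\delta\le1$, and $\varepsilon$, in this order.

Colour a fine cubic grid in $\mathbb R^{d\times d}$ by parity. A product partition of unity gives a smooth map $\chi:\mathbb R^{d\times d}\to\mathbb S_+$ such that each $\chi_c$ is supported on separated small cubes. Define the reserve by $m_O=\langle F(O,\chi(O),\cdot)\rangle$. Property (i) follows from (C2).

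For each cube of colour $c$ that meets $\mathcal O$, choose a rational matrix $\tilde\Omega_c$ within $\delta$ of $\Omega_cO^{-1}$ throughout that cube. Let $q$ be a common denominator of these matrices.

Take fields satisfying (4). Put $\chi=\chi(O(t,x))$, and put $\theta_c=\tilde\Omega_cx$ wherever $O(t,x)$ is near the corresponding cube. Elsewhere $\chi_c=0$, and $\theta_c$ is irrelevant. Then $u=OU$ and $O'=OG$ are smooth on $X_R$, and
$$e^{u\cdot\eta}m'_{O'}(O'^\top\eta/\lambda)=F(O^\top\eta).$$

We have $O^\top\gamma_{OBO^{-1},O^{-\top}\nu}=\gamma_{B,\nu}$. So (C1) and Lemma 1(a) give
$$\hat F_\ell(O^\top\eta)=\mathsf N_{OBO^{-1},\,O^{-\top}\Omega^\top\ell}\,S_\ell.$$
Here $S_\ell$ is smooth in $(O,\chi)$, and it vanishes if $\chi_c=0$ and $\ell_c\ne0$ for some $c$.

Apply (5) to the real part of $\sum_{0<|\ell|\le K}S_\ell e^{\mathrm i\ell\cdot\theta}$. This removes the oscillating part of $F$, up to three errors in $C^{n'}$:

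- the Fourier tail, of size $C/K$ when $\varepsilon$ is small;
- the mismatch of frequencies, of size $C_K\delta$;
- terms containing $Dw-OBO^{-1}$ or a derivative of $O$, $\chi(O)$ or $\log p$, of size $C_{K,\delta}\varepsilon$.

The constants $C$ and $C_K$ do not depend on the grid, because $F$ and $S_\ell$ are fixed smooth functions on compact sets. Hence
$$pe^{w\cdot\eta}M\sim pe^{(w+u)\cdot\eta}\big(m'_{O'}(O'^\top\eta/\lambda)+r\big),\qquad\|r\|_{n'}\le C/K+C_K\delta+C_{K,\delta}\varepsilon,$$
with $r\in\mathcal P_0$. With constants independent of $\lambda$, we also have
$$\operatorname{dist}\big(O'^{-1}D(w+u)O',\mathcal A'\big)\le C\delta+C_\delta\varepsilon,\qquad\|\nabla^2(w+u)\|_{n'}+\|\nabla O'\|_{n'}\le C+C_\delta\varepsilon.$$

Pass to the coordinates $\lambda(t,x)$, the field $\lambda(w+u)$ and the variable $\eta/\lambda$. This leaves the gradient unchanged. It divides the last bound by at least $\lambda$, and it multiplies the bound on $r$ by at most $\lambda^k$.

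Choose $\lambda$ to be a large multiple of $q'$, then $K$ large, then $\delta$ small, and then $\varepsilon$ small. The new fields satisfy (4) for $\mathcal A'$ on $X_{\lambda R}$. Absorb the remaining factor and scale back. ∎

Fix rationally independent numbers $\omega_1,\dots,\omega_J$. For $\alpha,\beta\in\mathbb T^J$, put
$$X=\sum_c\omega_c\partial_{\alpha_c},\qquad Z=\sum_c\omega_c\partial_{\beta_c},\qquad\phi=\sum_c\chi_c\sin\alpha_c.$$
For a nonconstant trigonometric polynomial $g(\alpha)$, let $g^*$ be the mean-zero solution of $Xg^*=\langle(Xg)^2\rangle-(Xg)^2$. Then
$$Xg^*=0\quad\Longrightarrow\quad(Xg)^2=\langle(Xg)^2\rangle>0.\tag{9}$$
For functions of $\beta$, we use the same notation with $Z$ in place of $X$.

### C.2 The longest chain

We show that $\{B_k\}$ is $k$-absorbing. Take $\theta_c=(\alpha_c,\beta_c)$, let $\Omega_c$ have rows $\omega_ce_k$ and $\omega_ce_d$, and let $G=I$. We construct $U=(\pi_k,\dots,\pi_1,Q)$ so that
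$$A=B_k+XU\otimes e_k+ZU\otimes e_d$$
is everywhere cyclic and satisfies $\det(I-sA)=1+O(s^d)$.

Write $\{f,g\}=Xf\,Zg-Zf\,Xg$ and $\Pi=\sum_{j=1}^ks^j\pi_j$. The determinant formula for a rank-two update gives
$$\det(I-sA)=1-X\Pi-sZQ+s\{\Pi,Q\}.$$
The determinant condition therefore reads
$$X\pi_1=-ZQ,\qquad X\pi_{j+1}=\{\pi_j,Q\}\quad(1\le j<k).\tag{10}$$

**Choice of $Q$.** For small $\sigma\in\mathbb R$, let
$$Q_0(\chi,\sigma,\alpha)=\phi+\sigma-(X\phi)^2\sum_{i=0}^{k-1}c_i(\chi,\sigma)\phi^i.$$
Choose the $c_i$, with $c_i(\chi,0)=0$, so that $\langle Q_0^j\rangle_\alpha=\langle\phi^j\rangle_\alpha$ for $1\le j\le k$. The implicit function theorem applies uniformly in $\chi$, because the Gram matrix $\langle(X\phi)^2\phi^{i+i'}\rangle$, $0\le i,i'<k$, is positive definite. Since $XQ_0=X\phi\,(1+O(\sigma))$, we have
$$XQ_0=0\quad\Longrightarrow\quad X\phi=0\quad\Longrightarrow\quad\partial_\sigma Q_0=1.\tag{11}$$

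Let $f(y,\cdot)\in\mathbb R^k$ be the family from Lemma 2(b). For a small parameter $\tau$, put
$$g=(g_1,\dots,g_k)=\sum_c\chi_cf(y,\beta_c),\qquad Q=\tau\,Q_0\big(\chi,\tau g_k^*(\beta),\alpha\big).$$
The averages $\langle Q^j\rangle_\alpha$, $j\le k$, do not depend on $\beta$.

**Solution of (10).** We solve successively for trigonometric polynomials $\pi_j$ in $\alpha$ with $\langle\pi_j\rangle_\alpha=g_j$. This is possible provided each right side has zero $\alpha$-mean. For $0\le i<k$,
$$\langle Q^iZQ\rangle_\alpha=\tfrac1{i+1}Z\langle Q^{i+1}\rangle_\alpha=0.$$
Thus $\pi_1$ exists, and the case $j=1$ of the following identity holds:
$$\langle Q^iX\pi_j\rangle_\alpha=0\qquad(i+j\le k).$$
If it holds for some $j<k$, integration by parts in $\alpha$ gives
$$\langle Q^i\{\pi_j,Q\}\rangle_\alpha=\tfrac1{i+1}Z\langle Q^{i+1}X\pi_j\rangle_\alpha=0\qquad(i+j+1\le k).$$
So $\pi_{j+1}$ exists and satisfies the identity as well.

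The vector $\pi=(\pi_1,\dots,\pi_k)$ is smooth in all parameters and equals $g$ at $\tau=0$. Every operation preserves independence of $\theta_c$ when $\chi_c=0$.

**Choice of $y$.** At $\tau=0$,
$$\log\langle e^{\pi\cdot\eta}\rangle=\sum_c\log y(\chi_c\eta).$$
This operation multiplies the degree-$j$ part of $\log y$ by $\sum_c\chi_c^j>0$, and it fixes $\log\Gamma$. The implicit function theorem gives a smooth $y=y(\chi,\tau)$ with
$$\langle e^{\pi\cdot\eta}\rangle=\Gamma\qquad\text{for all }\chi\in\mathbb S_+.\tag{12}$$

**Cyclicity.** Fix a small $\tau\ne0$. If $XQ=ZQ=0$ at a point, then (11) gives $Zg_k^*=0$ there. By (9) and compactness, $|Zg_k|$ is then bounded below. Hence $Z\pi_k=Zg_k+O(\tau)\ne0$.

The first $d-2$ columns of $A$ are $e_2,\dots,e_{d-1}$. We have just shown that one of the last two columns has a nonzero first or last entry. So $\operatorname{rank}A\ge d-1$ everywhere.

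By (10), the characteristic polynomial of $A$ is $z^d\pm\det A$. If $\det A\ne0$, its roots are distinct. If $\det A=0$, then $A$ is nilpotent of rank $d-1$. In both cases $A$ is cyclic.

**Transfer.** By Proposition 2, the range of $A$ is absorbing with a constant reserve. Thus (C2) follows from (12), and it suffices to check (C1) for $e^{U\cdot\eta}$.

The $\ell$-th coefficient of $e^{U\cdot\eta}$, evaluated on $\gamma_{B_k,\Omega^\top\ell}(s)$, is the Taylor polynomial of
$$\langle e^{-\mathrm i\ell\cdot\Theta_s}\rangle,\qquad\Theta_s(\theta)=\theta-s\,\Omega(I-sB_k)^{-1}U(\theta).$$
For small real $s$, the map $\Theta_s$ is a diffeomorphism of the angle torus. Its Jacobian is $\det(I-sA)/\det(I-sB_k)=1+O(s^d)$. Changing variables shows that the average is $O(s^d)$ when $\ell\ne0$. This is (C1), and Lemma 5 applies.

### C.3 Shorter chains

Let $2\le l\le d-2$, and suppose that $\{B_{l+1}\}$ is $(l+1)$-absorbing. Take $\theta_c=\alpha_c$, let $\Omega_c$ be the row $\omega_ce_l$, and put
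$$U=\phi\,e_{l+1}+\phi^*e_{l+2}.$$
Let $G$ act on the plane of $e_{l+1},e_{l+2}$ as multiplication by the complex number $X\phi+\mathrm iX\phi^*$, and let it fix the other basis vectors. It is invertible by (9), and
$$B_l+XU\otimes e_l=GB_{l+1}G^{-1}.$$

For $\eta\in\operatorname{span}(e_1,\dots,e_l)$, we have $U\cdot\eta=0$ and $G^\top\eta=\eta$. By property (i) for $B_{l+1}$, the restriction of $F$ to this subspace does not depend on $(O,\chi,\theta)$. This gives (C2). It also gives (C1), because $\gamma_{B_l,\Omega^\top\ell}$ lies in the complexification of the same subspace.

By Lemma 5, $\{B_l\}$ is $l$-absorbing. Downward induction from C.2 proves Proposition 3. ∎

## Appendix D. Proof of Theorem 2

Write $x=(x_1,x')$ and $\eta=(\eta_1,\eta')$. Fix $0<c<\min p$, and put $\bar p=\int p\,dx'$.

**The first component.** Let
$$y_1(t,x_1;s)=\bar p^{-1}\Big(\int H(t,x;se_1)\,dx'+c\big(\Gamma(\Lambda s)-1\big)\Big).$$
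As $\Lambda\to\infty$, the polynomial $y_1(s/\Lambda)$ converges uniformly to $1-c/\bar p+(c/\bar p)\Gamma(s)$. So $y_1$ takes values in $\mathcal C_1$ for large $\Lambda$.

Let $\Theta(t,x_1,\cdot)$ be the circle diffeomorphism fixing $0$ that sends the $x_2$-marginal of $p\,dx'/\bar p$ to the uniform measure. With a scalar family $f_1$ from Lemma 2(a), put $v=f_1(y_1,\Theta)$. Then
$$\int\big(pe^{vs}-H(se_1)\big)\,dx'\quad\text{does not depend on }x_1.\tag{13}$$

**The other components.** We construct $Y(t,x;\eta')$ with $e^{v\eta_1}Y\sim H$, degree by degree. Subscripts denote homogeneous parts. Put $Y_0=p$ and
$$Y_j=c\,\Lambda'^j\,\Gamma_j(\eta')+(\eta'\cdot\nabla_{x'})^j\Delta_{x'}^{-j}\operatorname{div}^j\Big(H-e^{v\eta_1}\sum_{i<j}Y_i\Big).$$
By (13), the argument of $\Delta_{x'}^{-j}$ has zero mean in $x'$. So the formula is well defined, and it gives $\operatorname{div}^j(e^{v\eta_1}Y-H)=0$.

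By induction, $Y_j=c\Lambda'^j\Gamma_j+O(\Lambda'^{j-1})$. Hence $y=Y/p$ takes values in $\mathcal C_{d-1}$ for large $\Lambda'$. Since $d-1\ge2$, Lemma 2(a) gives loops $f(y,\theta)\in\mathbb R^{d-1}$ and frames $O=1\oplus E(y,\theta)$ with
$$p\big\langle e^{v\eta_1+f\cdot\eta'}\big\rangle\sim H,\qquad(0,\partial_\theta f)\otimes e_1=OB_2O^{-1}.\tag{14}$$

Now fix $c$, $\Lambda$, $\Lambda'$ and the two loop families. The same formulas define $(v,y)$ for every $\tilde H$ near $H$ with constant term $p$. The dependence on $\tilde H$ is locally Lipschitz from $C^{n+n_0}$ to $C^n$, for every $n$ and a fixed $n_0$. All resulting frames lie in one compact set $\mathcal O$. Let $m_O,n,q,\varepsilon$ be given by Proposition 3 for $\{B_2\}$ and $\mathcal O$.

**Including the reserve.** For a large integer $\lambda$, put
$$F[\tilde H]=e^{v\eta_1+f\cdot\eta'}\,m_O(O^\top\eta/\lambda),$$
with $v,f,O$ built from $\tilde H$. By (14),
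$$p\langle F[\tilde H]\rangle\sim\tilde H+\lambda^{-1}\mathsf E_\lambda[\tilde H],\qquad\mathsf E_\lambda[\tilde H]=\lambda p\big\langle F[\tilde H]-e^{v\eta_1+f\cdot\eta'}\big\rangle.$$
The map $\mathsf E_\lambda$ takes values in $\mathcal P_0$. It is locally bounded and Lipschitz with the same loss of derivatives, uniformly in $\lambda$.

Set $H^{(0)}=H$ and $H^{(i+1)}=H-\lambda^{-1}\mathsf E_\lambda[H^{(i)}]$. By induction, $H^{(i+1)}-H^{(i)}=O(\lambda^{-i-1})$ in every $C^n$. For $F=F[H^{(k)}]$ we obtain
$$p\langle F\rangle\sim H+O(\lambda^{-k-1}).$$

**Realizing the average.** By property (i), the restriction of $F$ to the $\eta_1$-axis does not depend on $\theta$. Therefore
$$p(F-\langle F\rangle)=\sum_{b\ge2}\eta_b\,\partial_\theta S_b$$
for smooth $S_b(t,x,\theta)\in\mathcal P$. Evaluate at $\theta=Rx_1$. The right side then differs from
$$R^{-1}\sum_{b\ge2}(\eta_b\partial_{x_1}-\eta_1\partial_{x_b})\big[S_b(t,x,Rx_1)\big]\sim0$$
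by $R^{-1}$ times a smooth function of $(t,x,Rx_1)$. With $w=(v,f(y,Rx_1))$, it follows that
$$H\sim pe^{w\cdot\eta}\big(m_O(O^\top\eta/\lambda)+r(t,x,Rx_1)\big).$$
Here $r\in\mathcal P_0$, and $r=O(\lambda^{-k-1}+R^{-1})$ in every $C^n$ as a function of $(t,x,\theta)$.

Finally, pass to the coordinates $\lambda R(t,x)$, the field $\lambda w$ and the variable $\eta/\lambda$. The terms of (4) are then bounded as follows:

- by (14), the new gradient is $OB_2O^{-1}+O(R^{-1})$;
- the three derivative terms are $O(\lambda^{-1})$;
- the last term is $O(\lambda^{-1}+\lambda^kR^{-1})$.

Choose $\lambda$ large, and then $R$ a large multiple of $q$. Condition (4) holds on $X_{\lambda R}$, so Proposition 3 applies. Scaling back gives a smooth $\tilde w$ on $X_1$ with $pe^{\tilde w\cdot\eta}\sim H$. ∎
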